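\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Solving high-frequency point scattering to high accuracy\\ is as hard as solving general sparse linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Helmholtz systems of $N$ lossless point scatterers in $\RR^d$, $d=2,3$, in the regime addressed by butterfly-based direct solvers: the points are distributed like those of a curve or surface and span at most $N^{1/(d-1)}$ wavelengths. For solvers whose cost is polylogarithmic in the condition number and the accuracy, we prove that these systems have the same worst-case factorization and solution exponents as general sparse linear systems. For every $\delta>0$, the inverse of an arbitrary real symmetric matrix with $n$ nonzero entries is reproduced, up to a scalar factor, by a submatrix of the inverse for $n^{1+\delta}$ scatterers near a bounded number of parallel lines or planes. Here polylogarithmic factors are suppressed. A solver of this kind with guaranteed cost $N^{3/2}$ would therefore solve all sparse systems with exponent $3/2$, whereas the best known exponent is $2$. The hard instances contain very small, finely tuned clusters of scatterers.
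\end{abstract}

\section{Introduction}
Surface integral equations describe time-harmonic scattering in $\RR^d$ by a dense system whose order $N$ grows like the $(d-1)$st power of the diameter of the scatterer, measured in wavelengths. Butterfly factorizations \cite{MB,CDY} and directional multipole methods \cite{EY} apply the matrix of such a system in quasi-linear time. Resonant structures require many iterations, however. For them one wants a direct solver, whose cost depends only polylogarithmically on the conditioning and the accuracy.

Two situations must be distinguished. (i) At low frequency, low-rank compression leads to direct solvers of cost about $N$ on curves and $N^{3/2}$ on surfaces \cite{MR,HG}. (ii) At high frequency, the butterfly-based solvers of \cite{GLHM,LGM} are observed to need $O(N^{3/2}\log N)$ time and $O(N\log^2N)$ memory. Their main subroutine rebuilds a butterfly from matrix-vector products. Liu, Xing, Guo, Michielssen, Ghysels, and Li \cite{LXG} made this subroutine adaptive and bounded its error, with fast direct solvers as the intended application. Its approximation ratio and the number of products it requires have since been analyzed \cite{PBC,AAC}. The cost of the whole solver still rests on the empirical compressibility of the factors; see the survey \cite{LL}. Behind this lies a question that does not depend on any matrix format. Does the structure of the oscillatory kernel permit a solver that is \emph{guaranteed} to be fast?

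Questions of this kind can be answered by reductions. Kyng and Zhang \cite{KZ} showed that several classes of structured systems, such as truss stiffness matrices, are as hard as general sparse systems. For the latter, Peng and Vempala \cite{PV} improved on dense elimination, and Kelner \cite{Kel} recently obtained a nearly quadratic bit complexity. No exponent below $2$ is known. For waves, the closest earlier result is due to Augenstein \cite{Aug}. He compiles any polynomially conditioned sparse system into a three-dimensional cavity filled with a lossless dielectric of bounded permittivity, and deduces that a sufficiently fast Maxwell solver would accelerate sparse solvers. That result concerns media that fill a volume. To decide the question above, the reduction must produce a curve-like or surface-like configuration with almost linearly many unknowns. Routing the matrix entries along separate waveguides cannot achieve this, since an expander on $n$ vertices needs area of order $n^2$ in the plane and volume of order $n^{3/2}$ in space \cite{Tho,KB}.

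This paper gives such a reduction, and its converse, for lossless point scatterers in free space. Their system matrix is the Helmholtz kernel matrix plus a real diagonal. Let $B\ge\log_2n$ bound the number of bits in the data, the conditioning, and the accuracy. There are three results, each for $d=2$ and $d=3$. (i) For every $\delta>0$, the inverse of a real symmetric matrix with $n$ nonzeros is, up to a scalar factor and an error $2^{-B}$, a principal submatrix of the inverse for $n^{1+\delta}B^{O(1)}$ scatterers. These span $n^{1/(d-1)}B^{O(1)}$ wavelengths, lie near a number of parallel hyperplanes that depends only on $\delta$, and are found by a randomized algorithm in time $n^{1+\delta}B^{O(1)}$ (Theorem~\ref{thm:main}). (ii) Conversely, every surface-like system of $N$ scatterers reduces to a sparse system of size $NB^{O(1)}$ (Theorem~\ref{thm:converse}). This direction assembles known techniques. (iii) Hence, among solvers with cost polynomial in $B$, the two problems have the same exponents for the factorization and for each right-hand side (Theorem~\ref{thm:equiv}). In particular, the cost $N^{3/2}$ cannot be guaranteed on this class, in any format and even in the plane, unless all sparse systems can be solved with exponent $3/2$. These are worst-case statements about finely tuned point scatterers. They do not cover smooth impenetrable obstacles or solvers of fixed accuracy.

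The construction lets free space carry the long edges of the sparse matrix, because beams can cross without interacting. Each beam is absorbed completely and reproduces one matrix entry. The circuits that form the beams are again sparse systems, with edges whose length is about the square root of the original length. They are replaced by beams in turn, and the remaining short edges become chains of resonators. Free-space interconnection \cite{OG,MMHE} and coupled-resonator waveguides \cite{YXLS} are familiar ideas in optics, and the parabolic scaling of the beams is that of \cite{EY}.

\section{Preliminary background}
\subsection{Notation}
The wavenumber is $1$, $d\in\{2,3\}$, $p=d-1$, and $x=(x',x_d)$. We write $A(I,J)$ for a submatrix, $A^T$ for the transpose, $A^*$ for the adjoint, and $\|A\|$ for the spectral norm. The Fourier transform on $\RR^p$ is $\hat F(\xi)=\int F(x')e^{-i\xi\cdot x'}dx'$. Running times count bit operations.

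Constants, including the exponent in $B^{O(1)}$, may depend on $\delta$ and on the constant $K$ below. The integer $B$ may always be increased, so we assume that it exceeds a sufficiently large constant. A quantity is \emph{moderate} if its norm is at most $2^{O(B)}$, and \emph{negligible} if its norm is at most $2^{-cB^{3/2}}$ for a constant $c>0$. A moderate multiple of a negligible quantity is negligible. All matrices have moderate order, so both properties can be checked entrywise.

Let $Q$ be the least power of two with $Q\ge B^3$. On $\RR^p$ put
\[
\chi(\zeta)=\frac{\mathrm{e}(1-|\zeta|^2)}{\mathrm{e}(1-|\zeta|^2)+\mathrm{e}(|\zeta|^2-1/4)},\qquad
\mathrm{e}(t)=\begin{cases}e^{-1/t},&t>0,\\0,&t\le0.\end{cases}
\]
This cutoff equals $1$ for $|\zeta|\le1/2$ and $0$ for $|\zeta|\ge1$. It is of Gevrey class $2$: its derivatives of order $k$ are bounded by $C^{k+1}k!^2$. Suppose that $u$ is holomorphic and bounded by $1$ on the complex ball $|\zeta|<2$. Integrating by parts about $c|x'|^{1/2}$ times gives
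\begin{equation}\label{eq:gevrey}
\Big|\int\chi(\zeta)^ju(\zeta)e^{i\zeta\cdot x'}d\zeta\Big|\le Ce^{-c|x'|^{1/2}},\qquad j=1,2.
\end{equation}
The right-hand side is negligible for $|x'|\ge Q/2$.

\subsection{Sparse and scattering systems}
With $\nu=d/2-1$, the outgoing fundamental solution is
\[
\Phi(x)=\tfrac i4(2\pi|x|)^{-\nu}H^{(1)}_\nu(|x|),
\]
which is $e^{i|x|}/(4\pi|x|)$ for $d=3$. Put $G(x,y)=\Phi(x-y)$ for $x\ne y$ and $G(x,x)=i\im\Phi(0)$. Lossless point scatterers at distinct points $x_j$, with parameters $\alpha_j\in\RR$, have the Foldy--Lax matrix \cite{Fol,AGHH}
\begin{equation}\label{eq:Z}
Z(j,k)=G(x_j,x_k)+\alpha_j\delta_{jk}.
\end{equation}
An incident field $u$ produces the scattered field $\sum_jq_j\Phi(x-x_j)$, where $Zq=-(u(x_j))_j$. Let $\kappa(\xi)=(1-|\xi|^2)^{1/2}$, with positive imaginary part for $|\xi|>1$. We use the plane wave expansions
\begin{equation}\label{eq:weyl}
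\Phi(x)=\int_{\RR^p}\frac{ie^{i\xi\cdot x'+i\kappa|x_d|}}{2\kappa}\frac{d\xi}{(2\pi)^p}\quad(x_d\ne0),\qquad
\im\Phi(x)=\int_{|\xi|<1}\frac{e^{i\xi\cdot x'}\cos\kappa x_d}{2\kappa}\frac{d\xi}{(2\pi)^p}.
\end{equation}
The second shows that $\im G$ is positive semidefinite.

A \emph{$B$-bit number} is an integer multiple of $2^{-B}$ of modulus at most $2^B$.

\begin{definition}\label{def:problems}
A \emph{sparse instance} with parameters $(n,B)$, $n\le2^B$, is a real symmetric matrix $H$ with at most $n$ nonzero entries, all $B$-bit numbers, such that $\|H^{-1}\|\le2^B$.

A \emph{$K$-regular scattering instance} with parameters $(N,B)$, $N\le2^B$, consists of at most $N$ scatterers with $B$-bit coordinates and parameters such that $\|Z^{-1}\|\le2^B$ and the following hold.
\begin{itemize}
\item The points lie in $[0,D)^d$, where $D\ge1$ is a power of two and $D^{d-1}\le N$.
\item For $1\le r'\le r$, every dyadic cube of side $r$ contains at most $K(r/r')^{d-1}$ nonempty dyadic cubes of side $r'$.
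\end{itemize}
\end{definition}

The two conditions say that the points are distributed like those of a curve or surface on which the wavelength is resolved. Symmetry of $H$ is no restriction. A complex system can be written in real form, and a real matrix $A$ can be replaced by $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$.

A \emph{solver} first preprocesses the instance; we call this stage the factorization. Given a $B$-bit vector $f$ with $\|f\|\le1$, it then returns $H^{-1}f$ or $Z^{-1}f$ with error at most $2^{-B}$. It may be randomized, with failure probability at most $2^{-B}$ for each $f$. Nothing is assumed about its method or its data structure.

\section{Networks}
\subsection{Simulation}
Put $\tau=2^{-B}$. For $z\in\ZZ$, \emph{sheet} $z$ consists of the two \emph{layers} $\ZZ^p\times\{z\}$ and $(\ZZ^p+\frac12e_1)\times\{z+\tau\}$. Let $\mathcal L$ be the union of all sheets. Distinct points of $\mathcal L$ are at least $1/2$ apart, so $G$ is bounded on $\mathcal L\times\mathcal L$.

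A \emph{network} consists of finitely many nodes, a real symmetric matrix $C$ indexed by them, and a real \emph{profile} $\varphi_u\in\ell^1(\mathcal L)$ for each node $u$. Its matrix is
\[
M(u,v)=C(u,v)+\varphi_u^TG\varphi_v .
\]
Thus $M=M^T$ and $\im M\succeq0$. The nonzero off-diagonal entries of $C$ are the weights of its \emph{edges}. A node is \emph{internal} if its profile is zero, and a \emph{radiator} if its profile is the unit mass at one point. A network is moderate if its size, $C$, and the profiles are moderate. The matrix $H$ is a network of internal nodes.

\begin{definition}
Let the index set of $M'$ contain that of $M$, and let $E$ be the corresponding coordinate injection. Then $M'$ \emph{simulates} $M$ if there is a moderate matrix $W$ such that $E^TW=I$ and $M'W-EM$ is negligible.
\end{definition}

A bounded number of simulations can be composed by multiplying the matrices $W$. The relation is unaffected by negligible changes of $M$ or $M'$. A block matrix simulates its Schur complement $M_{11}-M_{12}M_{22}^{-1}M_{21}$ whenever $M_{22}^{-1}M_{21}$ is moderate.

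\subsection{Local replacements}
\begin{lemma}\label{lem:gadgets}
\textup{(a)} Divide the nodes of a moderate network with matrix $M$ into inputs and gates. Let $L,U$ be real matrices with $L^{-1}$ and $U$ moderate. Add one internal node, called a multiplier, for each gate, and let the new rows of $C$ be $[\,-U\ \ L\ \ 0\,]$. The result simulates $S^TMS$, where $S=\left[\begin{smallmatrix}I\\L^{-1}U\end{smallmatrix}\right]$.

\textup{(b)} Let $\beta,\beta_1,\beta_2$ be real and moderate with moderate reciprocals. An edge of moderate weight $\theta$ can be replaced by a path with any moderate number $k\ge1$ of new internal nodes, whose end edges have weights $\beta_1,\beta_2$ and whose other edges have weight $\beta$.

\textup{(c)} Two disjoint edges $u_1u_3$, $u_2u_4$ of weight $1$ can be replaced by the cycle $u_1u_2u_3u_4$ and one new internal node joined to all four, with weights $\pm1$.

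In \textup{(b)} and \textup{(c)}, the new network simulates the old one for a suitable choice of diagonal entries, and any number of replacements can be made at once.
\end{lemma}
\begin{proof}
(a) For a vector $x$ on the inputs, assign $Sx$ to the old nodes and $-L^{-T}(MSx)_{\rm gates}$ to the multipliers. The rows of the gates and multipliers then give zero. The rows of the inputs give $(MSx)_{\rm inputs}+U^TL^{-T}(MSx)_{\rm gates}=S^TMSx$.

(b) Let $V$ be the $k\times k$ matrix with ones on the diagonal and superdiagonal. Give the new nodes the block $T=\beta V\diag(\varpi,1,\dots,1)V^T$, where $\varpi=(-1)^k\beta_1\beta_2/(\beta\theta)$. It is tridiagonal with off-diagonal entries $\beta$. Its inverse is moderate, and $-\beta_1\beta_2T^{-1}(1,k)=\theta$. Eliminating the new nodes therefore restores the edge. The accompanying changes of two diagonal entries are subtracted in advance.

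(c) Give the new node diagonal entry $-1$ and edges of weight $1$. Its elimination adds $1$ to all sixteen entries indexed by $u_1,\dots,u_4$. Give the cycle weight $-1$ and subtract $1$ from the four diagonal entries.
\end{proof}

Part (a) imposes the constraints $Lg=Ux$ on the gates $g$. We use it in two ways. With constraints $u_j=u_{j-1}$, it \emph{splits} a node $u_0$ into a path on which copies alternate with multipliers, and the edges of $u_0$ can be distributed among the copies. If the constraints describe a linear circuit whose output gates carry profiles, it \emph{synthesizes} a profile for each input, namely the combination of output profiles that this input generates.

\section{Construction of the scatterers}
Algorithm~\ref{alg:main} outlines the construction. Throughout, $J$ is the least integer with $3\cdot2^{-J}\le\min(\delta,1/4)$.

\begin{algorithm}[ht]
\caption{Embedding of a sparse matrix in a scattering system}\label{alg:main}
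\textbf{Input:} Sparse instance $H$ with parameters $(n,B)$, and $\delta>0$.\\
\textbf{Output:} Scatterers $(x_j,\alpha_j)$, indices $I$, and $\gamma$ with $\gamma^{-2}Z^{-1}(I,I)\approx H^{-1}$.
\begin{algorithmic}[1]
\State Split the nodes of $H$ to degree at most $3$ and place them in the plane $x_d=0$.
\For{$j=1$ to $J$}
\State Replace the long edges by beams and the circuits that form them (Proposition~\ref{prop:shorten}).
\EndFor
\State Synthesize all profiles from radiators, and draw the network on a grid (Lemma~\ref{lem:layout}).
\State Add a small random real shift $t$ to the diagonal (Theorem~\ref{thm:shift}).
\State Replace each internal node by a ring of scatterers (Section~\ref{sec:rings}).
\end{algorithmic}
\end{algorithm}

\subsection{Beams between two sheets}
A function $f$ on a layer is \emph{band-limited} if $f(x)=F(x')$, where $\hat F$ is smooth and supported in $|\xi|\le1/2$. We call the support of $\hat F$ its spectrum. If the layer projects onto $\ZZ^p+b$, Poisson summation gives
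\begin{equation}\label{eq:poisson}
\sum_xf(x)e^{-i\xi\cdot x'}=\sum_{k\in\ZZ^p}\hat F(\xi+2\pi k)e^{2\pi ik\cdot b},
\end{equation}
which equals $\hat F(\xi)$ for $|\xi|\le5$.

\begin{lemma}\label{lem:symbol}
For band-limited functions $f_1,f_2$ on two layers, $f_1^*Gf_2=\int\overline{\hat F_1}\hat F_2\,\mathcal G\,d\xi$, where $\mathcal G$ depends only on the relative position of the layers. In particular, functions with disjoint spectra do not interact. For layers of the same sheet, $\mathcal G$ is holomorphic and $O(1)$ on the complex ball $|\xi|<3/4$.
\end{lemma}
\begin{proof}
Take a nonzero smooth radial $\sigma\ge0$ supported in $|x|<1/4$. By the mean value property of the Helmholtz equation, it can be normalized so that $\Phi*\sigma=\Phi$ for $|x|>1/4$ and $(\im\Phi)*\sigma=\im\Phi$ everywhere. On $\mathcal L$, the kernels $G(x,y)$ and $(\Phi*\sigma)(x-y)$ then differ by a constant multiple of the identity. By Parseval's formula this contributes a constant to $\mathcal G$. The transverse Fourier transform of $\Phi*\sigma$ at height $z$ is the integrable function
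\[
\mathcal G_z(\xi)=\int\frac{ie^{i\kappa(\xi)|z-t|}}{2\kappa(\xi)}\,\hat\sigma(\xi,t)\,dt .
\]
By \eqref{eq:poisson}, its contribution to $\mathcal G$ is $(2\pi)^{-p}\sum_k\pm\mathcal G_z(\xi+2\pi k)$, where $z$ is the difference of heights. Each term is holomorphic for $|\xi|<3/4$. For $|z|\le1$ the sum is uniformly convergent and bounded there, since $\hat\sigma$ decays rapidly in complex strips.
\end{proof}

Let $w\ge Q^2$ be a moderate power of two, and put $w_0=w/Q$ and $\Delta=w_0^2$. The dyadic cubes of side $w$ in $\RR^p$ are called \emph{cells}. Fix a near sheet $z$ and the far sheet $z+\Delta$. A \emph{beam} is a pair $(x,y)$ of cell centers whose direction $\omega=(y-x)/\Delta$ satisfies $|\omega|\le1/3$ and $\omega_1\ge2/Q$. Put $\xi_\omega=\omega/(1+|\omega|^2)^{1/2}$, so that $\nabla\kappa(\xi_\omega)=-\omega$. The radiation pattern of the beam is
\[
A(\xi)=\frac{2(2\pi w_0)^{p/2}}{\|\chi\|_2}\,\chi\big(w_0(\xi-\xi_\omega)\big)\,\kappa^{1/2}e^{-i\xi\cdot x-i\kappa z},
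\qquad\int\frac{|A|^2}{4\kappa}\frac{d\xi}{(2\pi)^p}=1 .
\]
For $z'\in\{z,z+\Delta\}$, define a source on sheet $z'$ by sampling $F_0$ on its lower layer and $F_1$ on its upper layer, where
\begin{equation}\label{eq:source}
\hat F_0=\frac{Ae^{i\kappa(z'+\tau)}}{2i\sin\kappa\tau},\qquad
\hat F_1=-\frac{Ae^{i\kappa z'}}{2i\sin\kappa\tau}.
\end{equation}
Call it $f$ on the near sheet and $g$ on the far sheet. The four \emph{beam profiles} are $\sqrt2\re f$, $\sqrt2\im f$, $\sqrt2\re g$, $\sqrt2\im g$.

\begin{lemma}\label{lem:beam}
\textup{(a)} The functions $F_0,F_1$ are bounded by a moderate multiple of $e^{-c(r/w_0)^{1/2}}$, where $r$ is the distance to $x$ for the near source and to $y$ for the far source.

\textup{(b)} For any moderate number of distinct beams, the matrix $(\varphi^TG\tilde\varphi)$ of their profiles is block diagonal up to a negligible error, with blocks
\begin{equation}\label{eq:block}
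\begin{bmatrix}\rho+i&0&i&-1\\0&\rho+i&1&i\\i&1&\rho+i&0\\-1&i&0&\rho+i\end{bmatrix}.
\end{equation}
Here $\rho=\re(f^*Gf)$ depends on the beam only through $\omega$.
\end{lemma}
\begin{proof}
Put $\zeta=w_0(\xi-\xi_\omega)$. On the complex ball $|\zeta|<2$, the factor $1/\sin\kappa\tau$ is holomorphic and moderate. Since $\Delta=w_0^2$, we also have
\[
\Delta\kappa(\xi)=\Delta\kappa(\xi_\omega)-(y-x)\cdot\zeta/w_0+O(1)
\]
there. Part (a) now follows from \eqref{eq:gevrey}.

For $|\xi|<1$, the $d$-dimensional Fourier transform of either source at $(\xi,\pm\kappa)$ is $e^{\mp i\kappa z'}(\hat F_0+e^{\mp i\kappa\tau}\hat F_1)$. This is $A(\xi)$ for the upper sign and $0$ for the lower sign. Mark the quantities of a second beam, possibly the same one, by tildes. Then \eqref{eq:weyl} gives
\begin{equation}\label{eq:through}
g^*G\tilde f=\int\frac{i\bar A\tilde A}{2\kappa}\frac{d\xi}{(2\pi)^p}+\text{negligible},\qquad
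f^*G\tilde g=\text{negligible}.
\end{equation}
Indeed, by \eqref{eq:poisson} the evanescent waves that occur have $|\xi|\ge5$, and they are damped by $O(e^{-4\Delta})$. For a single beam the integral equals $2i$. The second formula in \eqref{eq:weyl} gives $\im(f^*Gf)=1$. By Lemma~\ref{lem:symbol}, $f^*Gf=g^*Gg$, and this number depends only on $\omega$, because the factors $e^{-i\xi\cdot x+i\kappa(z'-z)}$ cancel. All spectra lie in $\xi_1>0$, so products without conjugation, such as $f^TG\tilde g$, vanish. Expanding real and imaginary parts gives \eqref{eq:block}.

Consider two distinct beams. If $\omega\ne\tilde\omega$, then $|\xi_\omega-\xi_{\tilde\omega}|\ge\frac12|\omega-\tilde\omega|\ge Q/(2w_0)$, and the spectra are disjoint. If $\omega=\tilde\omega$, then $|x-\tilde x|\ge Qw_0$. By Lemma~\ref{lem:symbol}, the numbers $f^*G\tilde f$ and $g^*G\tilde g$ are moderate multiples of integrals $\int\chi^2u\,e^{i\zeta\cdot(x-\tilde x)/w_0}d\zeta$ with $u$ as in \eqref{eq:gevrey}. The same holds for the integral in \eqref{eq:through}. All three are therefore negligible.
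\end{proof}

A beam can replace an edge $uv$ of moderate weight $\theta$, provided that it does not interact with the existing profiles. Introduce four nodes with the beam profiles. Let $C$ be $\left[\begin{smallmatrix}-\rho&1\\1&-\rho\end{smallmatrix}\right]$ on the near pair and on the far pair. Added to \eqref{eq:block}, this gives a matrix that maps
\begin{equation}\label{eq:link}
(t_1,t_2,-t_1,-t_2)\longmapsto(2t_2,0,0,-2t_1).
\end{equation}
Join $u$ to the first new node with weight $2$, and $v$ to the fourth with weight $\theta$. Given values $X_u,X_v$, choose $t_1=\theta X_v/2$ and $t_2=-X_u$. The four new rows then give zero, row $u$ receives $\theta X_v$, and row $v$ receives $\theta X_u$. This is a simulation, and no edge joins the two ends of the beam. By Lemma~\ref{lem:beam}(b), distinct beams can replace many edges at once.

\subsection{Shortening of the edges}\label{sec:shorten}
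We now give each node a position in $\ZZ^d$. Fix a power of two $\Lambda$, and call the dyadic cubes of side $\Lambda$ in $\RR^p$ \emph{boxes}. A \emph{bundle} of range $m$ and density $\mu$ is a set of edges in one plane $x_d=z$, each of length at most $m\Lambda$ in the maximum norm, with at most $\mu$ edge ends in each box.

\begin{proposition}\label{prop:shorten}
Let $m,\mu,\Lambda$ be moderate powers of two with $\Lambda\ge4\mu Q^3$. Let $\omega_0=c_0e_1$ with a dyadic constant $c_0\in(0,1/4]$, and put $\xi_0=\xi_{\omega_0}$. Consider a moderate network whose profiles are band-limited, with spectra at distance more than $2/Q$ from $\pm\xi_0$. It is simulated by a moderate network in which a given bundle of range $m^2$ and density $\mu$ is replaced by two bundles of range $m$ and density $\mu^2Q^5$.

The new profiles are band-limited with spectra within $2/Q$ of $\pm\xi_0$. Each lies on the sheet of its node and has negligible $\ell^1$ norm beyond distance $\Lambda Q$ from it. The new nodes lie within $O(m^2\Lambda^2)$ of old ones.
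\end{proposition}
\begin{proof}
Take $w=m\Lambda$, and let the near sheet be that of the bundle. Since $\Delta/w=m\Lambda/Q^2$ is a power of two exceeding $Q$, we have $\Delta\omega_0\in w\ZZ^p$. Allow the beams $(x,y)$ with
\[
|y-x-\Delta\omega_0|_\infty\le2\mu mw .
\]
Put $\Lambda'=\Lambda/(4\mu Q^2)\ge Q$. The allowed beams have $|\omega-\omega_0|\le1/(\sqrt2\Lambda')$. The map $\omega\mapsto\xi_\omega$ is $1$-Lipschitz and $1/w_0\le1/(4\Lambda')$, so their spectra lie within $1/\Lambda'$ of $\xi_0$.

\emph{Routing.} Keep the edges whose ends lie in one cell. Any other edge joins cells whose centers $x\ne\tilde x$ satisfy $|x-\tilde x|_\infty\le(m+1)w$. There are at least $(3\mu m)^p>2\mu m^p$ centers $y$ for which both $(x,y)$ and $(\tilde x,y)$ are allowed. A cell contains at most $\mu m^p$ edge ends. We can thus assign such a $y$ to every edge greedily, without using any beam twice.

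Subdivide the edge, of weight $\theta$, by an internal node in the far cell $y$. Give this node diagonal entry $-1$ and edges of weights $1$ and $\theta$, and subtract $1$ and $\theta^2$ from the diagonal entries of the ends. Its elimination restores the edge. Replace the two halves by the two beams, using \eqref{eq:link}. By Lemma~\ref{lem:symbol}, the beams do not interact with the old profiles. Each edge now stays in one cell of one sheet, and each cell contains $O((\mu m)^p)$ beam ends.

\emph{Forming the beams.} Define $\psi$ by $\hat\psi(\xi)=(\Lambda')^p\chi(\Lambda'(\xi-\xi_0)/2)$. Each function $F$ in \eqref{eq:source} obeys the sampling formula
\begin{equation}\label{eq:sampling}
F=\sum_{a\in\Lambda'\ZZ^p}F(a)\,\psi(\cdot-a).
\end{equation}
Restrict this sum to the cell of the beam end, and replace $F(a)$ by
\begin{equation}\label{eq:periodic}
\sum_{k\in\ZZ^p}F(a+wk)=w^{-p}\sum_{\xi\in(2\pi/w)\ZZ^p}\hat F(\xi)e^{i\xi\cdot a}.
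\end{equation}
By Lemma~\ref{lem:beam}(a), this changes the profiles negligibly in $\ell^1$. The last sum has $O(Q^p)$ nonzero terms, and different beams ending in the cell use different frequencies.

In each cell with a beam end, place four nodes at every $a\in\Lambda'\ZZ^p$. Their profiles are $\re\psi(\cdot-a)$ and $\im\psi(\cdot-a)$, sampled on each of the two layers. They have the asserted spectra, and by \eqref{eq:gevrey} the asserted decay. Values $t_1,t_2$ on the two nodes of a beam end represent $\sqrt2\re((t_1-it_2)F)$ on each layer. By \eqref{eq:sampling} and \eqref{eq:periodic}, the coefficients of the new profiles are obtained from these values in two stages. First multiply each $t_1-it_2$ by $O(Q^p)$ moderate constants. Then apply, for each layer, a fast Fourier transform of size $(w/\Lambda')^p=(4\mu Q^2m)^p$.

Write this circuit in real arithmetic. The transform has depth $O(B)$, bounded coefficients, and bounded degrees, so the matrix $L^{-1}$ of Lemma~\ref{lem:gadgets}(a) is moderate. That lemma allows us to make the beam nodes internal and to synthesize their profiles by the circuit.

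\emph{Counting.} The new nodes with nonzero profiles are evenly spread over the $m^p$ boxes of a cell. Spread each other kind of new node evenly as well. A box then contains $O(\mu^p)$ beam nodes, each of degree $O(Q^p)$, and $O(\mu^pQ^{2p}B)$ new nodes of bounded degree. It also contains at most $\mu$ edge ends at old nodes. The total is at most $\mu^2Q^5$. All these edges have length at most $w=m\Lambda$. Finally, $\Delta+\mu mw=O(m^2\Lambda^2)$.
\end{proof}

Split the nodes of $H$ so that all degrees are at most $3$. Place the resulting $O(n)$ nodes in distinct boxes of a cube of $m_0^p$ boxes in the plane $x_d=0$. Here $m_0$ is the least positive power of $2^{2^J}$ that suffices, so $m_0^p=O(n)$. The edges form a bundle of range $m_0$ and density $\mu_0=4$. Set
\[
\mu_{j+1}=\mu_j^2Q^5,\qquad\Lambda=4\mu_JQ^3=B^{O(1)}.
\]
In each of $J$ rounds, apply Proposition~\ref{prop:shorten} to every bundle. In the $k$th of these $2^J-1$ applications take $c_0=k2^{-J-2}$. The spectra from different applications are then separated as required, since $Q$ is large. We end with $2^J$ bundles of range $m_0^{2^{-J}}$ and density $\mu_J$, in a cube of side $m_0B^{O(1)}$. They have $nB^{O(1)}$ edges.

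Next truncate every profile at distance $\Lambda Q$ from its node. Add a radiator at each point $x$ in the union of the supports, and make the old nodes internal. Synthesize the truncated profiles by Lemma~\ref{lem:gadgets}(a), with $L=I$ and $U(x,u)=\varphi_u(x)$. The position assigned to the radiator at $x$, and to its multiplier, is the projection of $x$ onto the plane $x_d=z$ of its sheet. Round $C$ to multiples of $2^{-B^2}$. We obtain a moderate network that simulates $H$ and has the following properties, for an integer $R$ with $B\le R\le n^{2^{-J}}B^{O(1)}$.
\begin{itemize}
\item It has $nB^{O(1)}$ nodes and edges. Every node is internal or a radiator.
\item Positions lie in at most $2^J$ planes $x_d=z$. They have $x_1\in\frac12\ZZ$, and their other coordinates are integers.
\item Each edge stays in one plane and has length at most $R$. Each position holds at most $R$ nodes and $R$ edge ends.
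\item Radiators have distinct positions. Each has one edge, to an internal node at the same position.
\end{itemize}

\subsection{Layout on a fine grid}
We draw this network in the $(x_1,x_2)$-plane if $d=2$, and in each of its planes $x_3=z$ if $d=3$. The drawing is a local version of the usual crossbar layout.

\begin{lemma}\label{lem:layout}
There is a power of two $1/s$ of order $R^2$ with the following property. Prescribe a real number $\beta$, and a real number $\beta_x$ for each radiator $x$, all moderate with moderate reciprocals. Then the above network is simulated by a network with the same radiators and $nR^3B^{O(1)}$ nodes such that:
\begin{itemize}
\item[\textup{(i)}] The internal nodes occupy distinct points of the grids $s\ZZ\times s(\ZZ+\frac12)$. Two are joined exactly when they are at distance $s$, and the weight is $\beta$.
\item[\textup{(ii)}] A radiator $x$ is joined only to the node displaced by $\frac s2e_2$ from its position, and the weight is $\beta_x$. Every other internal node is at distance at least $s$ from $x$.
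\item[\textup{(iii)}] All nodes lie within $O(R)$ of old positions and within $1/2$ of the planes $x_d=z$.
\end{itemize}
\end{lemma}
\begin{proof}
Represent an internal node at $(x_1,x_2)$ by the horizontal segment $[x_1-2R,x_1+2R]\times\{x_2+o\}$ with an offset $o\in(1/8,1/4)$. Only $O(R^2)$ other segments could meet it. A greedy choice among $O(R^2)$ equally spaced dyadic offsets therefore makes the segments disjoint. Represent an edge between internal nodes $u,v$ by a vertical segment joining their segments, at an abscissa in $x_1(u)+(1/8,1/4)$. The same greedy argument makes the vertical segments disjoint. Draw the edge of a radiator vertically upward from its position. These last segments meet no other vertical segment.

The drawing lies on a dyadic grid of mesh $s_0$ of order $R^{-2}$. Split each internal node into copies at the junctions on its segment, put the multipliers at midpoints of grid edges between them, and delete the unused ends of the segment. An isolated node is kept as a single point. By Lemma~\ref{lem:gadgets}(b), subdivide all edges into edges of weight $1$, at all points of the grid of mesh $s_0/4$ other than crossings. Remove each crossing by Lemma~\ref{lem:gadgets}(c), drawing the cycle as the square of side $s_0/2$ around it.

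The drawing is now planar. On the grid of mesh $s=s_0/8$, every edge contains an interior grid point. Two grid points of the drawing are adjacent only if they are consecutive on an edge. Apply Lemma~\ref{lem:gadgets}(b) again, placing a node at each such point and using the prescribed weights. Finally, move all internal nodes by $-\frac s2e_2$. The grid point just below the position of a radiator is then vacant, and all others except the one just above are at distance at least $\sqrt5s/2$. Our choice of $J$ gives $1/s\le2^{B/2}$, so $\tau\le s^2$, and (ii) follows. Each segment contributes $O(R^3)$ nodes.
\end{proof}

\subsection{Rings of point scatterers}\label{sec:rings}
Internal nodes will be realized by multipoles of high order, which interact only with their nearest neighbors. Put
\[
\ell=4B^2,\qquad\cD=\partial_1+i\partial_2,\qquad P=c_\ell(\cD^\ell+\bar\cD^\ell),\qquad c_\ell=\frac{(s/4)^\ell}{\ell!}.
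\]
As $4$ divides $\ell$, the operator $P$ is invariant under quarter turns of the $(x_1,x_2)$-plane. In Lemma~\ref{lem:layout} we prescribe
\begin{equation}\label{eq:beta}
\beta=\re P^2\Phi(se_1),\qquad\beta_x=\re P\Phi(y-x),
\end{equation}
where $y$ is the grid neighbor of the radiator $x$. Thus $y-x$ is $\frac s2e_2$ or $\frac s2e_2-\tau e_d$.

\begin{lemma}\label{lem:multipole}
\textup{(a)} $P\Phi(x)$ is negligible for $|x|\ge s$, and $P^2\Phi(x)$ is negligible for $|x|\ge\sqrt2s$.

\textup{(b)} $P\im\Phi$ and $P^2\im\Phi$ are negligible everywhere.

\textup{(c)} The numbers \eqref{eq:beta} and their reciprocals are moderate.
\end{lemma}
\begin{proof}
(a) Let $|x|\ge r_0$ with $s\le r_0\le2s$. The square of the complex vector $x+t(e_1\pm ie_2)$ is $|x|^2+2t(x_1\pm ix_2)$. For $|t|\le0.45r_0$, its root is holomorphic, has modulus at least $|x|/4$, and differs from $|x|$ by $O(s)$. Hence $\Phi=O(1/s)$ there, and Cauchy's estimate gives
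\[
|\cD^k\Phi(x)|+|\bar\cD^k\Phi(x)|\le Cs^{-1}k!\,(0.45r_0)^{-k}.
\]
Taking $k=\ell$ and $r_0=s$ proves the claim for $P\Phi$. Since $c_\ell^2(2\ell)!\le(s/2)^{2\ell}$ and $0.45\sqrt2>1/2$, taking $k=2\ell$ and $r_0=\sqrt2s$ disposes of the terms $\cD^{2\ell}$ and $\bar\cD^{2\ell}$ in $P^2$.

We show that the remaining term $2c_\ell^2(\cD\bar\cD)^\ell\Phi$ is negligible for all $|x|\ge s$. For $d=2$ we have $(\cD\bar\cD)^\ell\Phi=\Phi$, and this is clear. For $d=3$ we have $(\cD\bar\cD)^\ell\Phi=(1+\partial_3^2)^\ell\Phi$. The square of $x+te_3$ is $|x|^2(1+t/\zeta)(1+t/\bar\zeta)$ with $|\zeta|=|x|$. Cauchy's estimate on $|t|\le0.9s$ thus gives $|\partial_3^k\Phi|\le Cs^{-1}k!(0.9s)^{-k}$. The term is therefore $O(s^{-1}(s^2/4+1/3)^\ell)$.

(b) The function $\im\Phi$ is a bounded multiple of an average of plane waves of wavenumber $1$, and $c_\ell$ is negligible.

(c) With $r=|x|$, the differentiation formula for Hankel functions gives
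\[
\cD^k\Phi(x)=(-1)^k\tfrac i4(2\pi r)^{-\nu}H^{(1)}_{\nu+k}(r)\big((x_1+ix_2)/r\big)^k ,
\]
and the same with $x_1-ix_2$ for $\bar\cD$. By the ascending series,
\[
-Y_{\nu+k}(r)=\pi^{-1}\Gamma(\nu+k)(2/r)^{\nu+k}(1+O(1/k))
\]
uniformly for $0<r\le1$. In \eqref{eq:beta} the angular factors are positive, and the displacement by $\tau$ contributes a factor $1+O(\ell\tau/s)$. The mixed term of $P^2$ is negligible. Stirling's formula now shows that $\beta$ is of order $s^{-2\nu}\ell^{\nu-3/2}$ and $\beta_x$ is of order $s^{-2\nu}\ell^{\nu-1}$.
\end{proof}

Let $M$ be the matrix of the resulting network, and let $t$ be the real shift chosen in Theorem~\ref{thm:shift}. Put
\[
h=2^{-B^3},\qquad\gamma=\frac1{2\ell}\Big(\frac s{2h}\Big)^\ell .
\]
Each radiator $x$ becomes a scatterer with parameter $C(x,x)+t$. Each internal node $y$ becomes a ring of $2\ell$ scatterers at
\[
y_j=y+h\big(e_1\cos(\pi j/\ell)+e_2\sin(\pi j/\ell)\big),\qquad0\le j<2\ell,
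\]
with a common real parameter $\alpha_y$. Let $v_y$ be the vector with entries $(-1)^j\gamma$ on this ring and zero elsewhere. We determine $\alpha_y$ by the linear equation
\begin{equation}\label{eq:tune}
\re(v_y^TZv_y)=C(y,y)+t .
\end{equation}
In the plane, a small ring still scatters appreciably as a monopole, and one more scatterer is needed to cancel this. Write $\Phi=-\frac1{2\pi}\log r+c_*+O(r^2\log(1/r))$, where $\im c_*=1/4$, and put $c_h=c_*-\frac1{2\pi}\log h$. For $d=2$ we add a scatterer at the center $y$, with parameter $\re c_h+\log2/(2\pi\ell)$.

The list $I$ consists of the points $y_0$ of the rings that represent the original nodes of $H$.

\subsection{Cost analysis}\label{sec:cost}
There are $nR^3B^{O(1)}\le n^{1+\delta}B^{O(1)}$ scatterers. They have diameter $m_0B^{O(1)}=n^{1/p}B^{O(1)}$ and lie within distance $1$ of at most $2^J$ planes $x_d=z$. The greedy choices in Lemma~\ref{lem:layout} cost $R^2B^{O(1)}$ per segment.

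The routing in Proposition~\ref{prop:shorten} can be done by sampling. At least a third of the candidates $y$ for an edge are free, so $B^2$ uniform trials find one except with negligible probability. If some edge is not routed, the algorithm stops and reports failure.

Apart from $\|\chi\|_2$ and the numbers $\rho$, all data are given by explicit formulas in elementary and Bessel functions. Each is computed to $B^{O(1)}$ bits in time $B^{O(1)}$. By \eqref{eq:gevrey} and Poisson summation, the trapezoidal rule of mesh $1/Q$ gives $\|\chi\|_2^2$ with negligible error. To compute $\rho$ with negligible error, truncate $f$ to its cell, evaluate it by \eqref{eq:periodic}, and apply $G$ by fast convolution. This costs $w^pB^{O(1)}$ for each of $O((\mu m)^p)$ directions. Since $m^2\le m_0$, the total is $m^{2p}B^{O(1)}\le nB^{O(1)}$. Algorithm~\ref{alg:main} therefore takes time $n^{1+\delta}B^{O(1)}$.

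\section{Error analysis}
\subsection{Error for the shifted network}
A simulation provides approximate solutions, but it does not exclude unwanted resonances. A random shift removes them, and symmetry shows that they cannot affect the entries of interest. The resolvent estimate in the proof follows the triangularization argument of Davies and Simon \cite{DS}.

\begin{theorem}\label{thm:shift}
Suppose that the matrix $M$ of a network of moderate order $k$ simulates the sparse instance $H$. Let $k'$ be the least power of two with $k'\ge2^{B+1}k$, and let $\eta=2^{-cB}$ with a sufficiently large integer constant $c$. Draw $t$ uniformly from $\{j\eta/k':1\le j\le k'\}$. With probability at least $1-2^{-B-1}$, the matrix $X=(M+tI)^{-1}$ exists and is moderate, and
\[
\|E^TXE-H^{-1}\|\le2^{-B-1}.
\]
\end{theorem}
\begin{proof}
Each eigenvalue of $-M$ is at distance less than $\eta/(2k')$ from at most one value of $t$. With the stated probability, therefore, $X$ exists and its eigenvalues have modulus at most $2k'/\eta$. Moreover,
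\[
(X-X^*)/(2i)=-X(\im M)X^*\preceq0 .
\]
Pass to an orthonormal basis in which $X$ is triangular. The $2\times2$ principal minors of this semidefinite matrix give $|X_{ij}|^2\le4|X_{ii}||X_{jj}|$. Hence $\|X\|\le4kk'/\eta$.

Put $Y=WH^{-1}$, which is moderate. Then $(M+tI)Y=E+F$, where $F-tY$ is negligible, so $\|F\|\le\eta(\|Y\|+1)$. Using $XE=Y-XF$ twice, together with $X=X^T$ and $E^TY=H^{-1}$, we obtain
\[
E^TXE=H^{-1}-(XE)^TF=H^{-1}-Y^TF+F^TXF .
\]
The error is at most $\eta(\|Y\|+1)^2(1+4kk')$. The factor multiplying $\eta$ is moderate and independent of $c$, which proves the claim.
\end{proof}

\subsection{Error for the rings}
\begin{theorem}\label{thm:rings}
There is an invertible real matrix $T$ such that
\[
T^TZT-\diag(M+tI,M_0)\quad\text{is negligible},\qquad\|M_0^{-1}\|=O(\ell^2).
\]
The first columns of $T$ are the coordinate vectors of the radiators and the vectors $v_y$. Every other column is supported on one ring, including its center, and has entries $O(h^{-1/2})$.
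\end{theorem}
\begin{proof}
\emph{The vectors $v_y$.} The derivative in the direction of angle $\phi$ is $\frac12(e^{-i\phi}\cD+e^{i\phi}\bar\cD)$. The sum $\sum_j(-1)^je^{i\pi jq/\ell}$ is $2\ell$ if $q\equiv\ell$ modulo $2\ell$, and zero otherwise. Therefore $\sum_j(-1)^j\gamma u(y_j)=Pu(y)$ for every polynomial $u$ of degree at most $\ell$.

At distance at least $s/4$ from the origin, the derivatives of $\Phi$ of order $k$ are bounded by $s^{-1}k!(C/s)^k$. Taylor's formula in one or both variables then gives
\[
v_y^TZe_x=P\Phi(y-x)+O(2^{O(\ell)}h),\qquad
v_y^TZv_{\tilde y}=P^2\Phi(y-\tilde y)+O(2^{O(\ell)}h)
\]
for radiators $x$ and internal nodes $\tilde y\ne y$. These errors are negligible. Likewise, $\im(v_y^TZv_y)$ differs negligibly from $P^2\im\Phi(0)$. By Lemmas~\ref{lem:layout} and~\ref{lem:multipole} and by \eqref{eq:tune}, the first diagonal block of $T^TZT$ is $M+tI$ up to a negligible error. The same expansion shows that the field of $v_y$ and its gradient are at most $2^{O(\ell)}$ near any other ring.

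\emph{The static ring.} Let $\Phi_0(r)$ be $1/(4\pi r)$ for $d=3$ and $-\frac1{2\pi}\log r$ for $d=2$. Let $S$ be its interaction matrix on a ring of radius $1$, with zero diagonal. This circulant has the eigenvalues
\[
\lambda_k=\lambda_{2\ell-k}=\sum_{j=1}^{2\ell-1}\cos\frac{\pi jk}\ell\;\Phi_0\Big(2\sin\frac{\pi j}{2\ell}\Big),
\]
and $v_y$ belongs to $\lambda_\ell$. For $d=3$ and $0\le k<\ell$,
\[
\lambda_k-\lambda_{k+1}=\frac1{4\pi}\sum_{j=1}^{2\ell-1}\sin\frac{(2k+1)\pi j}{2\ell}=\frac1{4\pi}\cot\frac{(2k+1)\pi}{4\ell}\ge\frac1{16\ell}.
\]
For $d=2$, use $-\log(2\sin(\phi/2))=\sum_{q\ge1}q^{-1}\cos q\phi$. For $0<k<\ell$ it gives
\[
\lambda_k-\lambda_\ell=\frac\ell{2\pi}\sum_{q\ge0}\Big(\frac1{2\ell q+k}+\frac1{2\ell q+2\ell-k}-\frac2{2\ell q+\ell}\Big)\ge\frac1{\pi\ell^2},
\]
since all terms are positive and the first is at least $2/\ell^3$. Also $\lambda_0-\lambda_\ell=-\pi^{-1}\log2$, because the product of $|1-\zeta|$ over the roots of $\zeta^\ell=-1$ is $2$.

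\emph{The remaining columns for $d=3$.} Since $\Phi-\Phi_0$ is bounded, the block of $Z$ on a ring is $h^{-1}S+\alpha_yI+O(\ell)$. We have $|C(y,y)|\le2^{O(B^2)}$, so $(C(y,y)+t)/\|v_y\|^2=O(h^2)$. Thus \eqref{eq:tune} gives $\alpha_y=-\lambda_\ell/h+O(\ell)$. Take as columns the real orthonormal Fourier modes with $k\ne\ell$, multiplied by $h^{1/2}$. Their block is $\diag(\lambda_k-\lambda_\ell)+O(\ell h)$.

\emph{The remaining columns for $d=2$.} Put $\varsigma=(\lambda_0-\lambda_\ell)/(2\ell)=-\log2/(2\pi\ell)$. Now \eqref{eq:tune} gives $\alpha_y=\re c_h-\lambda_\ell+O(\ell h^{3/2})$. With $\mathbf 1$ the vector of ones, the block of $Z$ on a ring and its center is
\[
c_h\mathbf 1\mathbf 1^T+\diag(S-\lambda_\ell I,\,-\varsigma)+O(\ell h^{3/2}).
\]
Take as columns the real orthonormal Fourier modes with $k\ne0,\ell$. Their block is $\diag(\lambda_k-\lambda_\ell)$ up to a negligible error. Let $e_y$ be the coordinate vector of the center, and let $u_y$ have entries $1/(2\ell)$ on the ring and $-1$ at the center. The last two columns are $h^{-1/2}u_y$ and $h^{1/2}e_y$. Since $\mathbf 1^Tu_y=0$, their block is $\left[\begin{smallmatrix}0&\varsigma\\\varsigma&0\end{smallmatrix}\right]$ up to a negligible error.

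In both dimensions, the leading terms of these blocks form a matrix $M_0$ with $\|M_0^{-1}\|=O(\ell^2)$. Within a ring, different Fourier modes do not interact, by rotational symmetry. Each of the remaining columns pairs with a function $u$ to give at most $O(\ell h^{1/2})$ times the $C^1$ norm of $u$ near the ring. Indeed, such a column either carries the factor $h^{1/2}$, or has sum zero and entries $O(h^{-1/2})$. Its interactions with the radiators and with all columns of other rings are therefore at most $2^{O(\ell)}h^{1/2}$, which is negligible.
\end{proof}

\subsection{Error for the overall construction}
\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $\delta>0$. Given a sparse instance $H$ with parameters $(n,B)$, Algorithm~\ref{alg:main} runs in time $n^{1+\delta}B^{O(1)}$. With probability at least $1-2^{-B}$, it returns lossless point scatterers in $\RR^d$, a list $I$, and a number $\gamma\ge1$ with the following properties.
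\begin{itemize}
\item[\textup{(i)}] There are at most $n^{1+\delta}B^{O(1)}$ scatterers, and their diameter is at most $n^{1/(d-1)}B^{O(1)}$. They lie within distance $1$ of $O(1)$ hyperplanes $x_d=\text{const}$. Their coordinates and parameters are $O(B^5)$-bit numbers.
\item[\textup{(ii)}] Their matrix \eqref{eq:Z} satisfies $\|Z^{-1}\|\le2^{O(B^5)}$ and
\[
\big\|\gamma^{-2}Z^{-1}(I,I)-H^{-1}\big\|\le2^{-B}.
\]
\end{itemize}
The implied constants depend only on $\delta$.
\end{theorem}
\begin{proof}
The running time and the geometry were established in Section~\ref{sec:cost}. The network of Lemma~\ref{lem:layout} is obtained from $H$ by a bounded number of simulations, so Theorem~\ref{thm:shift} applies. With probability at least $1-2^{-B}$, the routing succeeds and the conclusion of that theorem holds. Then $X$ and $M_0^{-1}$ are moderate, and Theorem~\ref{thm:rings} yields
\[
Z^{-1}=T\big(\diag(X,M_0^{-1})+\text{negligible}\big)T^T .
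\]
Since $\|T\|=O(\ell\gamma)\le2^{O(B^5)}$, this bounds $\|Z^{-1}\|$. The row of $T$ indexed by $y_0$ has the entry $\gamma$ in column $v_y$, and its other entries are $O(h^{-1/2})$. Thus $\gamma^{-1}T(I,:)$ differs negligibly from $[\,E^T\ \ 0\,]$. Consequently $\gamma^{-2}Z^{-1}(I,I)$ differs negligibly from $E^TXE$, which is within $2^{-B-1}$ of $H^{-1}$.

The scatterers are at least $h/\ell$ apart, and their parameters are at most $2^{O(B^3)}$. Rounding all data to $cB^5$ bits, with a sufficiently large constant $c$, therefore changes $Z^{-1}$ negligibly.
\end{proof}

\section{Equivalence of the two problems}
\subsection{Reduction by butterfly factorization}
The converse combines the interpolative butterfly scheme \cite{MB,CDY} with the standard embedding of a fast multiplication algorithm in a sparse system \cite{HG}. We include the proof to track the dependence on $B$.

\begin{theorem}\label{thm:converse}
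Fix $K$ and $d\in\{2,3\}$. From a $K$-regular scattering instance with parameters $(N,B)$, one can compute in time $NB^{O(1)}$ a complex matrix $\widehat Z$ with $NB^{O(1)}$ nonzero entries of $O(B^2)$ bits, such that $\|\widehat Z^{-1}\|\le2^{O(B^2)}$ and the leading block of $\widehat Z^{-1}$ differs negligibly from $Z^{-1}$.
\end{theorem}
\begin{proof}
Each ordered pair of distinct points lies in exactly one block $T\times S$ of the following kind: $T$ and $S$ are dyadic cubes of the same side $r$ that do not touch, while their parents touch or coincide. There are $O(B)$ values of $r$, and each cube occurs in $O(1)$ blocks.

Let $X\subset T$ and $Y\subset S$ be dyadic cubes with sides $r_Xr_Y\le r$, and let $x_0$ be the center of $X$. For $x\in X$, consider the function $y\mapsto\Phi(x-y)e^{-i|x_0-y|}$. It is holomorphic on a complex neighborhood of $Y$ of radius $cr_Y$. The phase $|x-y|-|x_0-y|$ is real on $Y$ and has gradient $O(r_X/r)$ on this neighborhood, so its imaginary part is $O(1)$. The function is therefore moderate there. Tensor Chebyshev interpolation with $k=B^2$ nodes per coordinate gives, for $x\in X$ and $y\in Y$,
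\begin{equation}\label{eq:interp}
\Phi(x-y)=\sum_j\Phi(x-y_j)\,e^{i|x_0-y|-i|x_0-y_j|}L_j(y)+O(2^{O(B)}e^{-ck}),
\end{equation}
where the Lagrange polynomials satisfy $\sum_j|L_j(y)|\le k^d$. Thus sources in $Y$ can be replaced by $k^d$ equivalent sources for all targets in $X$.

If $r\le1$, use \eqref{eq:interp} once with $X=T$ and $Y=S$. Otherwise start with $X=T$ and the unit cubes $Y$ of $S$. Repeatedly halve $r_X$, double $r_Y$, and apply \eqref{eq:interp} to the previous equivalent sources, until $Y=S$. Then evaluate the field at the targets. There are at most $B+1$ steps, each increasing the $\ell^1$ norm of the sources for a given target by a factor at most $k^d$. The error in each entry is $2^{O(B\log B)}e^{-cB^2}$, which is negligible.

For $r\ge1$ there are $O(K(D/r)^p)$ nonempty blocks. Each has at most $K^2r^p$ nonempty pairs $(X,Y)$ per step. The first interpolation and the final evaluation need $O(Nk^d)$ coefficients for each $r$. As $D^p\le N$, the scheme has $NB^{O(1)}$ coefficients in all.

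Hence $Z$ differs negligibly from $Z_0+VL^{-1}U$, where $Z_0$ is diagonal and $L$ is unit lower triangular. The matrices $L,U,V$ have $NB^{O(1)}$ nonzero entries, all moderate, and $\|L^{-1}\|\le2^{O(B\log B)}$. Take $\widehat Z=\left[\begin{smallmatrix}Z_0&V\\-U&L\end{smallmatrix}\right]$. The assertions follow from the block inversion formula and $\|Z^{-1}\|\le2^B$, and they persist after rounding to $O(B^2)$ bits.
\end{proof}

\subsection{Exponents of direct solvers}
Let $a,b\ge1$. Call $(a,b)$ \emph{attainable for sparse systems} if, for every $\delta>0$, there is a solver with factorization time $n^{a+\delta}B^{O(1)}$ and time $n^{b+\delta}B^{O(1)}$ per right-hand side. Call it \emph{attainable for scattering in $\RR^d$} if the same holds, with $N$ in place of $n$, on $K$-regular instances for every fixed $K$.

\begin{theorem}\label{thm:equiv}
The same pairs $(a,b)$ are attainable for sparse systems, for scattering in $\RR^2$, and for scattering in $\RR^3$.
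\end{theorem}
\begin{proof}
Suppose that $(a,b)$ is attainable for scattering in $\RR^d$. Given $H$, apply Theorem~\ref{thm:main} with $B+2$ in place of $B$. After a translation, the output is a scattering instance with $N=n^{1+\delta}B^{O(1)}$ and precision $O(B^5)$. It is $K$-regular with $K=3\cdot2^J$, since a slab of thickness $2$ meets at most three layers of dyadic cubes of any side $r'\ge1$. Factor this instance once. For each right-hand side $f$, extend $f$ by zero outside $I$, solve, restrict the solution to $I$, and divide by $\gamma^2$. The error and the failure probability are at most $2^{-B}$. The two costs are $n^{(1+\delta)(a+\delta)}B^{O(1)}$ and $n^{(1+\delta)(b+\delta)}B^{O(1)}$, and $\delta$ is arbitrary.

Conversely, apply a sparse solver to the real symmetric form of the matrix $\widehat Z$ of Theorem~\ref{thm:converse}.
\end{proof}

\section{Conclusion and discussion}
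At high accuracy, surface-like systems of lossless point scatterers have exactly the worst-case exponents of general sparse systems. Writing the butterfly factorization as a sparse system and calling the best sparse solver is therefore optimal in the exponents, whatever that solver turns out to be. A guarantee on this class of the pair $(3/2,1)$, which is observed for butterfly-based solvers, would give the same pair for every sparse matrix. Any guarantee with both exponents below $2$ would improve on the best known sparse solver. The planar problem, much the cheaper one at low frequency, is as hard as the spatial one.

The limits of the result should be kept in mind. It is an equivalence, not an unconditional lower bound. The number of sheets grows as $\delta$ decreases. The rings are extremely small and precisely tuned, and a polynomially conditioned sparse matrix leads to a scattering system whose condition number is bounded only quasi-polynomially. The theorem thus places no restriction on methods whose cost is polynomial in the condition number, and it does not contradict the reported performance of butterfly solvers on the usual test geometries. Whether the same equivalence holds for sound-soft obstacles, or for thin layers of bounded contrast, is left open. The beam construction does not use the rings, so a natural approach is to realize the local network of Section~\ref{sec:shorten} in such a medium.

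\end{document}
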